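# Root-n simultaneous inference for the mean function of functional data under moving outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**
A fixed proportion of outlying curves usually leaves a bias that no estimator of the mean function can remove. We show that it can be removed when the outliers vary in position. We consider densely observed curves with a Lipschitz mean and unknown symmetric errors. The outliers are additive, independent of the clean curves, and of a known type: short bumps of arbitrary shape, steps, or an algebraic family satisfying a geometric condition, such as Gaussian peaks or sinusoids. If their otherwise unknown law is spread over the type, the mean function can be estimated at the rate $n^{-1/2}$ in the supremum norm, even when every curve is contaminated. A lower bound on the spread gives a conservative simultaneous confidence band of that width. For one bump or step per curve, a single band is valid without any spread condition, and has root-$n$ width when the outliers are skewed at enough positions. For well-spread bumps in a proportion of order $\varepsilon$ of the curves, the minimax rate is $n^{-1/2}+\min(\varepsilon,\varepsilon^{-2}n^{-1/2})$. Beyond $\varepsilon=n^{-1/6}$, more contamination therefore makes the problem easier. For bumps at a fixed position, the mean function is not identifiable.

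**Keywords** Characteristic function · Confidence band · Functional data analysis · Minimax rate · Robust statistics

**Mathematics Subject Classification** 62G08 · 62G15 · 62G35

## 1 Introduction

A simultaneous confidence band (SCB) for the mean function is one of the basic tools of functional data analysis. For $n$ densely observed curves, Cao et al. (2012) construct a spline band whose width is of order $n^{-1/2}$. It presumes that all curves are clean, whereas recorded curves often carry spikes, bumps or level shifts.

Lima et al. (2019a) ask for a band that remains valid when a substantial proportion of the curves is affected in this way. They propose one based on least absolute deviation splines, prove that its centre is consistent under symmetric errors, and study coverage by simulation. The results depend strongly on the type of outlier. For randomly located steps and $n=200$, their 95% band has coverage 0.66 at 20% contamination and 0.00 at 50%. They also name random bumps as a difficult case. Later work develops M-type bands and optimal rates (Lima et al. 2019b; Kalogridis and Van Aelst 2023; Kalogridis et al. 2026). An M-estimator, however, converges to a functional of the contaminated law, and asymmetric outliers in general move that functional.

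General theory suggests that little more can be done. Under the contamination model of Huber (1964), an error of the order of the outlier proportion $\varepsilon$ is unavoidable, and confidence intervals that adapt to $\varepsilon$ shrink only logarithmically (Luo and Gao 2026). If the outliers are additive and independent of Gaussian noise, the minimax rate for a scalar mean is $n^{-1/2}+\varepsilon/\sqrt{1\vee\log(en\varepsilon^2)}$ for $\varepsilon$ bounded away from $1/2$ (Kotekal and Gao 2025). This is still logarithmic for fixed $\varepsilon$. Wang et al. (2026) study confidence intervals in that model, and Diakonikolas et al. (2026) treat other known noise laws. Liu et al. (2021) reduce the bias from corrupted coordinates by using linear structure in the clean data.

In this work we use the structure of the outliers instead. Suppose that a curve receives at most one short bump $O$, and let $x,y,z$ be well separated. At most one of $O(x),O(y),O(z)$ is nonzero. If third moments exist, the third joint cumulant of the observed curve at these points is therefore
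$$2\,\mathbb EO(x)\,\mathbb EO(y)\,\mathbb EO(z),$$
since a symmetric clean process contributes nothing. The bias $\mathbb EO$ of the sample mean is thus visible in the data, even if no individual outlier can be recognized.

Our main contribution is a general form of this observation. For sparse outliers, and for algebraic families that we call mobile, we obtain a root-$n$ estimator and a root-$n$ SCB, provided the outliers are spread over their type (Theorems 1–3). The contamination proportion may be anything up to one. For bumps we determine the minimax rate as a function of this proportion, and show that the spread condition cannot be dropped (Theorem 4). To our knowledge, these are the first results that give the parametric rate under a fixed proportion of asymmetric outliers when the clean law and the outlier law are both nonparametric.

Our criterion builds on an idea of Hunter et al. (2007): convolve the data with a reflected candidate mixing law and measure the asymmetry of the result. Butucea and Vandekerkhove (2014) give a Fourier version. Both papers concern univariate mixtures with a few components. Delaigle and Hall (2016) use the phase of the characteristic function for deconvolution with unknown symmetric errors. Capitao-Miniconi and Gassiat (2022) recover a sphere at a nearly parametric rate from unknown noise with independent components. The new step here is an inequality (Lemma 2) that controls the location linearly while the mixing law is infinite-dimensional and need not be identifiable.

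There are limitations. The outliers must be additive and independent of the clean curves, and their type must be known. The bands are conservative, and we make no claim about computing time or small-sample performance.

The paper is organized as follows. Section 2 introduces the model and the outlier types. Section 3 presents the estimator, the band and the main theorems. Section 4 verifies the conditions in examples, and Sect. 5 is a discussion. The proofs are in the Appendix.

## 2 Model

We observe
$$Y_{ij}=m(j/N)+Z_i(j/N)+O_i(j/N)+e_{ij},\qquad 1\le i\le n,\ 1\le j\le N. \tag{1}$$
The $Z_i$ and $O_i$ are i.i.d. copies of processes $Z$ and $O$ on $[0,1]$, the errors $e_{ij}$ are i.i.d., and the three families are independent. The clean curve $m+Z$ is symmetric about $m$, so $m$ is its mean function whenever a mean exists. Curve $i$ is outlying if $O_i\not\equiv0$. The peak, bump and step outliers of Lima et al. (2019a) have this additive, independent form.

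Fix an integer $d$. For $u\in[0,1/d]$ and a function $f$, write
$$f[u]=\big(f(u),\,f(u+1/d),\,\dots,\,f(u+(d-1)/d)\big)^{\mathsf T}.$$
We call these $d$ points a *comb*. Every $x\in[0,1]$ lies on a comb. Fix also an invertible $d\times d$ matrix $A$, which is the identity unless stated otherwise. Put $\mu_u=Am[u]$, and let $\nu_u$ be the law of $AO[u]$. Throughout, $|\cdot|$ is the maximum norm and $\varphi_\nu$ is the characteristic function of $\nu$.

We consider two kinds of classes for $\nu_u$. In both, $\gamma\in(0,1]$ measures the spread.

**Sparse outliers.** Fix $K\ge1$ and $d\ge6K$. For $0\le k\le K$ and $a>0$, let $\mathcal S(k,a,\gamma)$ be the class of laws of vectors $\Omega\in\mathbb R^d$ such that:

- $\Omega$ has at most $k$ nonzero coordinates;
- for every set $E$ of at most $5K$ coordinates, with probability at least $\gamma$ there are $k$ coordinates outside $E$ with $|\Omega_l|\ge a$.

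The second condition says that the outliers are not confined to a few positions. The case $k=0$ corresponds to clean data.

**Mobile outliers.** Let $V\subset\mathbb R^d$ be a closed set of possible outlier shapes. Let $I$ be the ideal of real polynomials vanishing on $V-V=\{v-v':v,v'\in V\}$, and let $\mathcal D$ be the real zero set of $I$. We call $V$ *mobile* if
$$\mathcal D+h=\mathcal D\quad\text{only for }h=0. \tag{2}$$
A line, which describes one fixed shape with a variable amplitude, is not mobile.

Since $V-V$ is symmetric, $I$ has generators $P_1,\dots,P_s$ that are each even or odd. Let $r$ bound their degrees. Let $\mathbf b$ be a vector of polynomials that form a basis of the polynomials of degree at most $r$, regarded as functions on $V$. The class $\mathcal M(V,R,\gamma)$ consists of the laws $\nu$ on $V$ with
$$\nu(|y|\le R)\ge0.95,\qquad \lambda_{\min}\Big(\int_{|y|\le R}\mathbf b\mathbf b^{\mathsf T}\,d\nu\Big)\ge\gamma .$$
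A law on $V$ belongs to this class for some $R$ and $\gamma$ whenever every polynomial that vanishes $\nu$-almost everywhere vanishes on $V$.

## 3 Method

### 3.1 The robust estimation of the mean function

Let $\ell=\lceil\log n\rceil$, and let $\bar Y_i(x)$ be the average of $Y_{ij}$ over the $\ell$ design points nearest to $x$. Put
$$U_i(u)=A\bar Y_i[u],\qquad \hat\psi_u(t)=\frac1n\sum_{i=1}^n e^{\mathrm it\cdot U_i(u)}.$$
As $u$ varies, these take at most $dN+1$ different forms.

Suppose that we subtract from $U_i(u)$ an independent draw from $\nu_u$. Up to a smoothing error, the result is symmetric about $\mu_u$, because the difference of two independent outliers is symmetric. We therefore look for a centre and an outlier law that symmetrize the data. Let $\lambda$ be the product of $d$ copies of $\frac12\delta_0+\frac12\mathrm{Unif}[-1,1]$. Given a class $\mathcal V$ of laws, define
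$$Q_u(\mu,\nu)=\int\big|\operatorname{Im}\{\hat\psi_u(t)e^{-\mathrm it\cdot\mu}\varphi_\nu(-t)\}\big|\,\lambda(dt),\qquad Q_u(\mu)=\inf_{\nu\in\mathcal V}Q_u(\mu,\nu).$$
Choose $\tilde\mu_u$ to minimize $Q_u(\mu)$ to within $n^{-1/2}$. The estimator $\tilde m$ is given by $\tilde m[u]=A^{-1}\tilde\mu_u$. A point that lies on two combs is assigned to either one.

The following assumptions involve constants $L\ge1$ and $\beta\in(0,1]$, which the method does not use.

(A1) *$|m(x)-m(y)|\le L|x-y|$.*

(A2) *The process $Z$ and the errors are symmetric about zero. Moreover, $\mathbb Ee_{11}^2\le L$, $\mathbb E|Z(x)|^\beta\le L$ and $\mathbb E\{1\wedge|Z(x)-Z(y)|\}\le L|x-y|^\beta$.*

(A3) *$\mathbb E\{1\wedge|O(x)-O(y)|\}\le L|x-y|$.*

(A4) *$n^{1/2}\log^3n\le N\le n^L$.*

Assumption (A2) permits rough, heavy-tailed clean curves with arbitrary dependence across $x$. Assumption (A3) permits jumps of any size whose positions have bounded densities. Assumption (A4) includes the design $N\asymp n$ of Lima et al. (2019a). Constants $C$, $c$ and $n_0$ may depend on $L,\beta,d,A$, on the confidence level, and on $K,a$ or $V,R$. They do not depend on $\gamma$ or on the particular laws.

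**Theorem 1** *Let $\mathcal V=\mathcal S(k,a,\gamma)$, or let $\mathcal V=\mathcal M(V,R,\gamma)$ with $V$ mobile. Under (A1)–(A4), if $\nu_u\in\mathcal V$ for all $u$, then for $n\ge n_0$,*
$$\mathbb E\big(1\wedge\|\tilde m-m\|_\infty\big)\le\frac{C}{\gamma^2\sqrt n}.$$

The theorem does not require a clean majority, nor any separation between clean and outlying curves.

### 3.2 The robust SCB for the mean function

Let $\zeta_1,\dots,\zeta_n$ be independent random signs. For $\alpha\in(0,1)$ put
$$\hat T=\max_u\int\Big|\frac1n\sum_{i=1}^n\zeta_ie^{\mathrm it\cdot U_i(u)}\Big|\,\lambda(dt),\qquad q=2\hat T+\frac{1+\sqrt{18\log(1/\alpha)}}{\sqrt n}.$$
If $x$ is the $l$th point of the comb $u$, let $B(x)$ be the smallest interval containing
$$\{(A^{-1}\mu)_l:\ Q_u(\mu)\le q\}.$$
Write $\|B\|$ for the supremum over $x$ of the length of $B(x)$.

**Theorem 2** *Assume (A1)–(A4), and let $\mathcal V$ be any class containing all the $\nu_u$. For $n\ge n_0$,*
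$$\mathbb P\{m(x)\in B(x)\text{ for all }x\in[0,1]\}\ge1-\alpha .$$
*If $\mathcal V$ is one of the classes in Theorem 1, then $\mathbb E(1\wedge\|B\|)\le C\gamma^{-2}n^{-1/2}$.*

The method also tolerates some curves that violate the model. If $\varepsilon_0n$ curves are replaced arbitrarily, $\hat\psi_u$ moves by at most $2\varepsilon_0$ and $q$ by at most $4\varepsilon_0$. With the threshold $q+6\varepsilon_0$, the same proofs give Theorems 1 and 2 with $n^{-1/2}+\varepsilon_0$ in place of $n^{-1/2}$.

### 3.3 Unknown spread

The estimator does not need to know the spread. For one bump or step per curve, neither does the band. Let $\tau\in(0,1]$ be the constant of Lemma 1, which depends only on $L,\beta,d,A$. We call a real random variable $\xi$ *$\rho$-skewed* if
$$\inf_{z\in\mathbb R}\frac1{2\tau}\int_{-\tau}^{\tau}\big|\mathbb E\sin\{t(\xi-z)\}\big|\,dt\ge\rho .$$
A bounded variable that is not symmetric about any point is $\rho$-skewed for some $\rho>0$. Indeed, its characteristic function is analytic, so the integral is positive for each $z$. The integral is also continuous in $z$ and has a positive limit as $|z|\to\infty$.

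**Theorem 3** *Assume (A1)–(A4).*

*(i) There is an estimator, depending only on $d$, $A$ and $K$, whose supremum-norm error is $O_P(n^{-1/2})$ whenever all $\nu_u$ lie in one class $\mathcal S(k,a,\gamma)$ with fixed unknown $k\le K$, $a$ and $\gamma$. For a given mobile $V$, the same holds for the classes $\mathcal M(V,R,\gamma)$ with fixed unknown $R$ and $\gamma$.*

*(ii) Let $d\ge6$, and let $\mathcal V$ consist of all laws of vectors with at most one nonzero coordinate. For $n\ge n_0$, the band $B$ has coverage at least $1-\alpha$ whenever all $\nu_u\in\mathcal V$. If, in addition, at least six coordinates of each $\nu_u$ are $\rho$-skewed, then $\mathbb E(1\wedge\|B\|)\le C_\rho n^{-1/2}$.*

### 3.4 The minimax rate for bumps

Fix $K\ge1$ and $d\ge6K$, and let $A$ be the identity. Let $\mathcal P_0(\varepsilon)$ consist of the models satisfying (A1)–(A4) in which $\mathbb P(O\not\equiv0)\le\varepsilon$ and $O$ vanishes outside at most $K$ random intervals, each shorter than $1/d$. Let $\mathcal P(\varepsilon)$ be the subclass in which $\nu_u\in\mathcal S(K,1,c_0\varepsilon)$ for all $u$. In $\mathcal P(\varepsilon)$, a fixed share of the contamination is spread out.

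**Theorem 4** *Let $L$ be sufficiently large and $c_0>0$ sufficiently small, depending only on $K$ and $d$. The following hold uniformly in $n\ge n_0$ and $0<\varepsilon\le1$.*

*(i) With the infimum taken over all estimators,*
$$\inf_{\hat m}\sup_{\mathcal P(\varepsilon)}\mathbb E\big(1\wedge\|\hat m-m\|_\infty\big)\asymp r_n(\varepsilon):=\frac1{\sqrt n}+\min\Big(\varepsilon,\frac1{\varepsilon^2\sqrt n}\Big).$$
*For $\alpha\le1/8$, $r_n(\varepsilon)$ is also the order of the smallest worst-case value of $\mathbb E(1\wedge\|B\|)$ among bands with coverage $1-\alpha$ over $\mathcal P(\varepsilon)$.*

*(ii) The class $\mathcal P_0(\varepsilon)$ contains two models with the same law of the data whose mean functions differ by at least $c\varepsilon$ in the supremum norm. In both, every outlier is a multiple of one fixed Lipschitz bump.*

The rate $r_n$ follows Huber's rate $n^{-1/2}+\varepsilon$ up to $\varepsilon\asymp n^{-1/6}$. It then decreases, and returns to $n^{-1/2}$ for constant $\varepsilon$. Part (ii) shows that additivity, independence and short support are not enough. The gain comes from the variation in position.

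### 3.5 The robust SCB for the difference of two mean functions

Given two samples, construct $B_1$ and $B_2$ with $\alpha/2$ in place of $\alpha$. By the union bound, $\{y_1-y_2:y_1\in B_1(x),\,y_2\in B_2(x)\}$ covers $m_1(x)-m_2(x)$ for all $x$ with probability at least $1-\alpha$. Under the conditions of Theorem 1 with fixed $\gamma$, its width is $O_P(n_1^{-1/2}+n_2^{-1/2})$. The two samples may have different outlier types and proportions.

## 4 Examples

In each example a curve is outlying with an arbitrary fixed probability $\varepsilon\in(0,1]$.

### 4.1 Random bumps

Let an outlier be $\sum_{j=1}^ks_j1_{[c_j,c_j+\delta]}$, with $k\le K$ and $0<\delta<1/d$. Suppose that the positions $c_j$ are i.i.d. with a density bounded above and below on $[-\delta,1]$. Let the heights $s_j$ be nonzero and independent of the positions, with any joint law.

Assumption (A3) holds because $O(x)\ne O(y)$ requires an endpoint between $x$ and $y$. Each bump meets at most one point of a comb, and any $k$ given points are all met with probability bounded below. Hence all $\nu_u$ lie in one class $\mathcal S(k,a,\gamma)$. The rectangular shape is only an illustration, since the method does not use it.

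### 4.2 Steps

The step outlier of Lima et al. (2019a) is $s1\{x\ge c\}$ with $s\neq0$. We take $c$ uniform on $[1/2,1]$. Let $d=14$ and $Ay=(y_1,y_2-y_1,\dots,y_d-y_{d-1})^{\mathsf T}$. Then $AO[u]$ has at most one nonzero coordinate. Each of the last six coordinates equals $s$ with probability $\varepsilon/7$ and zero otherwise, so it is skewed. By Theorem 3(ii), one band, using no knowledge of $s$, $\varepsilon$ or the clean law, is valid and has root-$n$ width for every $\varepsilon\in(0,1]$.

### 4.3 Outliers with global support

Mobility can be checked by a rank computation. The argument is the one behind Terracini's lemma on secant varieties.

**Proposition 1** *Let $V$ be the closure of $g(\Theta)$, where $\Theta\subset\mathbb R^k$ is open and $g$ is a rational map defined on $\Theta$. If $[Dg(\theta^1),\dots,Dg(\theta^4)]$ has rank $4k$ for some $\theta^1,\dots,\theta^4\in\Theta$, then $V$ is mobile.*

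Take $d=16$ and index the points of a comb by $l$. In each of the following families, $V$ does not depend on $u$.

1. *Gaussian peaks* $s\exp\{-(x-c)^2/w^2\}$ have $g_l=\theta_1\theta_2^l\theta_3^{l^2}$. The range of $Dg$ is spanned by $g_l$, $lg_l$ and $l^2g_l$. A common $\theta_3$ and four distinct values of $\theta_2$ give rank 12, by the confluent Vandermonde determinant.
2. *Lorentzian peaks* $s/\{(x-c)^2+w^2\}$ have $g_l=\theta_1/p(l)$ with $p(l)=(l-\theta_2)^2+\theta_3$ and $\theta_3>0$. The range of $Dg$ consists of the quadratics divided by $p^2$. A linear relation among four such spaces has a numerator of degree at most 14 with 16 zeros. It is therefore trivial when the four $p$ are distinct.
3. *Sinusoids* $s\cos(\omega x+\vartheta)$ have $g_1=\theta_1$, $g_2=\theta_2$ and $g_{l+1}=\theta_3g_l-g_{l-1}$. The range of $Dg$ has dimension three and lies in the span of $e^{\pm\mathrm i\omega l/16}$ and $le^{\pm\mathrm i\omega l/16}$. Four distinct frequencies in $(0,16\pi)$ give rank 12, again by the confluent Vandermonde determinant.

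Suppose that the three parameters have a joint density and that the maximal slope of $O$ has a finite mean, which gives (A3). For large $R$, the matrix $\mathbb E[1\{\|O\|_\infty\le R\}\,\mathbf b(O[u])\mathbf b(O[u])^{\mathsf T}]$ is continuous in $u$. It is positive definite, because a nonzero rational function cannot vanish on a set of positive Lebesgue measure. By compactness, all $\nu_u$ lie in one class $\mathcal M(V,R,\gamma)$, and Theorems 1, 2 and 3(i) apply.

## 5 Discussion

For additive independent outliers and symmetric clean curves, the attainable accuracy depends on how the outliers are arranged as well as on their number. Bumps at a fixed position can destroy identifiability at any positive proportion. Well-spread bumps, steps and mobile families permit root-$n$ inference at every fixed proportion.

Some restriction such as symmetry is necessary. Without one, $m+Z+O$ could itself be declared a clean curve with mean $m+\mathbb EO$. We have shown that (2) is sufficient, but not that it is necessary. Bands with asymptotically exact coverage, efficient algorithms, and methods that learn $V$ from the data remain open.

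## Appendix: Proofs

For independent $\Omega\sim\nu$ and $\Omega'\sim\nu'$, define the asymmetry
$$\Lambda(h,\nu,\nu')=\int_{[-\tau,\tau]^d}\big|\mathbb E\sin\{t\cdot(\Omega-\Omega'+h)\}\big|\,\lambda(dt).$$
Restricting the integral to the $l$th axis gives, for $0<s\le\tau$,
$$\Lambda(h,\nu,\nu')\ge2^{-d}s\cdot\frac1{2s}\int_{-s}^s\big|\mathbb E\sin\{t(\Omega_l-\Omega'_l+h_l)\}\big|\,dt. \tag{3}$$

### A.1 The sampling error

**Lemma 1** *Under (A1)–(A4) there is $\tau\in(0,1]$, depending only on $L,\beta,d,A$, and for $n\ge n_0$ a random variable $\eta$, such that:*

*(a) $\mathbb E\eta+\mathbb Eq\le Cn^{-1/2}$ and $\mathbb P(\eta\le q)\ge1-\alpha$;*

*(b) $Q_u(\mu_u,\nu_u)\le\eta$ for all $u$;*

*(c) $\Lambda(\mu_u-\mu,\nu_u,\nu)\le2\{Q_u(\mu,\nu)+\eta\}$ for all $u$, $\mu$ and $\nu$.*

*Proof* Bars denote local averages. The $\ell$ averaged points lie within $\ell/N$ of $x$, and $z\mapsto1\wedge|z|$ is subadditive. Hence
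$$\mathbb E\{1\wedge|(\bar m+\bar O-m-O)(x)|\}\le\frac{C\ell^2}N,\qquad \mathbb E\{1\wedge|(\bar Z-Z)(x)|\}\le\frac C{\log n},\qquad\mathbb E\bar e(x)^2\le\frac L\ell. \tag{4}$$

Let $w_u$ be the characteristic function of $A(\bar Z+\bar e)[u]$. It is real by symmetry. By (4) and (A2), for large $n$ this vector lies in a fixed bounded set with probability at least $7/8$. So $w_u\ge1/2$ on $[-\tau,\tau]^d$ for a suitable $\tau$.

Put $\psi_u(t)=w_u(t)e^{\mathrm it\cdot\mu_u}\varphi_{\nu_u}(t)$. By independence and (4), $|\mathbb E\hat\psi_u-\psi_u|\le C\ell^2/N\le n^{-1/2}$ on $[-1,1]^d$ for large $n$. Define
$$T=\max_u\int|\hat\psi_u-\mathbb E\hat\psi_u|\,d\lambda,\qquad\eta=T+n^{-1/2}.$$
Then $\int|\hat\psi_u-\psi_u|\,d\lambda\le\eta$. With $\Omega\sim\nu_u$ and $\Omega'\sim\nu$,
$$\operatorname{Im}\{\psi_u(t)e^{-\mathrm it\cdot\mu}\varphi_\nu(-t)\}=w_u(t)\,\mathbb E\sin\{t\cdot(\Omega-\Omega'+\mu_u-\mu)\}.$$
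This vanishes at $(\mu,\nu)=(\mu_u,\nu_u)$, which proves (b). The bound $w_u\ge1/2$ proves (c).

Symmetrization gives $\mathbb ET\le2\mathbb E\hat T$. Changing one curve and its sign changes $T-2\hat T$ by at most $6/n$. The bounded differences inequality (McDiarmid 1989) gives $\mathbb P(T-2\hat T>z)\le e^{-nz^2/18}$, and hence $\mathbb P(\eta\le q)\ge1-\alpha$.

It remains to prove $\mathbb E\hat T\le Cn^{-1/2}$. By Fubini's theorem it suffices to bound the expected maximum over $u$ for each fixed $t\in[-1,1]^d$. Let $F_u=e^{\mathrm it\cdot U_1(u)}$. By (4) and (A1)–(A3),
$$\mathbb E|F_u-F_v|^2\le C\big(|u-v|^\beta+1/\log n\big).$$
We use Bernstein's maximal inequality (van der Vaart 1998, Lemma 19.33). For $M$ functions bounded by 2 with second moments at most $v$, the expected maximum modulus of their randomly signed averages is at most
$$C\big\{\sqrt{v\log(1+M)/n}+\log(1+M)/n\big\}.$$

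Choose one $u$ for each of the at most $dN+1$ forms of $F_u$. Let $\pi_ju$ be $u$ rounded down to a multiple of $2^{-2^j}$, for $0\le j\le J$, where $J$ is the least integer with $2^J\ge\log n$. Write
$$F_u=F_{\pi_0u}+\sum_{j=1}^J(F_{\pi_ju}-F_{\pi_{j-1}u})+(F_u-F_{\pi_Ju}).$$
The first term has at most five forms. The $j$th difference has $\log(1+M)\le C2^j$ and $v\le C(2^{-\beta2^{j-1}}+1/\log n)$. The last term has $\log(1+M)\le C\log n$ and $v\le C/\log n$. Since $2^J\le2\log n$, the resulting bounds sum to at most $Cn^{-1/2}$. ∎

### A.2 Asymmetry controls the location

**Lemma 2** *Let $\Phi(y)=\int\cos(t\cdot y)\,\sigma(dt)$, where $\sigma$ is a signed measure on $[-\tau,\tau]^d$ with $|\sigma|\le C_\Phi\lambda$. If $\Phi(\Omega-\Omega')=0$ almost surely, then*
$$\mathbb E\Phi(\Omega-\Omega'+2h)\le2dC_\Phi\,(1\wedge|h|)\,\Lambda(h,\nu,\nu').$$

*Proof* We have
$$\Phi(y+h)-\Phi(y-h)=-2\int\sin(t\cdot y)\sin(t\cdot h)\,\sigma(dt).$$
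Put $y=\Omega-\Omega'+h$, take expectations, and use $|\sin(t\cdot h)|\le d(1\wedge|h|)$. ∎

For each outlier type we now find a nonnegative $\Phi$ for which the left side is at least of order $(1\wedge|h|)^2$.

**Lemma 3** *If $\nu\in\mathcal S(k,a,\gamma)$ and $\nu'\in\mathcal S(k',a,\gamma')$, then $1\wedge|h|\le C\Lambda(h,\nu,\nu')/(\gamma\gamma')$ for all $h$.*

*Proof* Write $\operatorname{sinc}z=\sin(z)/z$. Let $g(z)=1-\operatorname{sinc}(\tau z)$, so that $g(0)=0$ and $g(z)\ge c(1\wedge z^2)$. Define
$$\Phi(y)=\sum_{|S|=k+k'+1}\ \prod_{l\in S}g(y_l).$$
The function $g$ is the Fourier transform of $\delta_0-\mathrm{Unif}[-\tau,\tau]$, so $\Phi$ has the form required in Lemma 2. Also $\Phi(\Omega-\Omega')=0$, because $\Omega-\Omega'$ has at most $k+k'$ nonzero coordinates.

Let $J=\{l:|h_l|>a/4\}$. If $|J|\ge4K+1$, then $\Omega-\Omega'$ vanishes on at least $2K+1$ coordinates of $J$, and so $\Phi(\Omega-\Omega'+2h)\ge c$.

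Otherwise choose $l_0$ with $|h_{l_0}|=|h|$, and put $E=J\cup\{l_0\}$. Since $l_0\in J$ unless $J$ is empty, $|E|\le4K$. With probability at least $\gamma$, the support $S_1$ of $\Omega$ has $k$ elements, avoids $E$, and carries entries of modulus at least $a$. Given such an $\Omega$, with probability at least $\gamma'$ the support $S_2$ of $\Omega'$ has $k'$ elements, avoids $E\cup S_1$, and carries such entries.

On this event, $\Omega-\Omega'+2h$ has modulus at least $a/2$ on $S_1\cup S_2$ and equals $2h_{l_0}$ at $l_0$. The term $S=S_1\cup S_2\cup\{l_0\}$ is then at least $c(1\wedge|h|)^2$.

In both cases $\mathbb E\Phi(\Omega-\Omega'+2h)\ge c\gamma\gamma'(1\wedge|h|)^2$. Now apply Lemma 2. ∎

For an integer $j\ge1$ and $\omega>0$, put
$$\chi_{j,\omega}(z)=\operatorname{sinc}^{2j}(\omega z-\pi/4)+\operatorname{sinc}^{2j}(\omega z+\pi/4).$$
This function is even, and its Fourier transform is supported in $[-2j\omega,2j\omega]$. Since $\sin^{2j}+\cos^{2j}$ is bounded below, $\chi_{j,\omega}(z)\asymp(1+z^2)^{-j}$.

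**Lemma 4** *If $V$ is mobile, $\nu\in\mathcal M(V,R,\gamma)$ and $\nu'\in\mathcal M(V,R,\gamma')$, then $1\wedge|h|\le C\Lambda(h,\nu,\nu')/(\gamma\gamma')$ for all $h$.*

*Proof* Put $s_0=\min\{\tau,1/(20R)\}$.

*Large $h$.* Suppose that $|h_l|\ge5/s_0$ for some $l$. For $|t|\le s_0$,
$$|\mathbb Ee^{\mathrm it(\Omega_l-\Omega_l')}-1|\le2(0.1)+2Rs_0\le0.3.$$
The average of $|\sin(th_l)|$ over $[-s_0,s_0]$ is at least that of $\sin^2(th_l)$, which is at least $0.45$. By (3), $\Lambda\ge c$, as required.

*Bounded $h$.* Suppose that $|h|\le5/s_0$. For $v,v'\in V$ we can write uniquely
$$P_j(v-v'+2h)=\mathbf b(v)^{\mathsf T}H_j(h)\,\mathbf b(v').$$
The map $H=(H_1,\dots,H_s)$ is polynomial in $h$, and $H(0)=0$.

If $H(h)=0$, then $P_j(\cdot+2h)\in I$ for all $j$, so $\mathcal D+2h\subset\mathcal D$. For $y\in\mathcal D$ and $P\in I$, the polynomial $z\mapsto P(y+zh)$ then vanishes at all positive even integers, and hence identically. Thus $\mathcal D+h=\mathcal D$, and $h=0$ by (2).

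If $DH(0)h=0$, then $\partial_hP_j\in I$ for all $j$. The product rule gives $\partial_hI\subset I$. Taylor's formula then gives $P(\cdot+zh)\in I$ for all $P\in I$ and $z\in\mathbb R$, so again $h=0$.

Thus $H$ vanishes only at zero and has an injective derivative there. By compactness, $\sum_j\|H_j(h)\|_F^2\ge c|h|^2$ for $|h|\le5/s_0$.

Now take $\omega=\tau/(2r+2)$ and
$$\Phi(y)=\prod_{l=1}^d\chi_{r+1,\omega}(y_l)\cdot\sum_{j=1}^sP_j(y)^2.$$
This function is even, nonnegative and integrable, and it vanishes on $V-V$. Its Fourier transform is bounded and supported in $[-\tau,\tau]^d$, so Lemma 2 applies. Let $\Sigma$ and $\Sigma'$ be the truncated moment matrices in the definition of $\mathcal M$. The product of the $\chi$'s is bounded below on bounded sets. Restricting to $|\Omega|,|\Omega'|\le R$ therefore gives
$$\mathbb E\Phi(\Omega-\Omega'+2h)\ge c\sum_j\operatorname{tr}\{H_j(h)^{\mathsf T}\Sigma H_j(h)\Sigma'\}\ge c\gamma\gamma'|h|^2 .$$
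Lemma 2 completes the proof. ∎

### A.3 Proofs of Theorems 1–3

*Proof of Theorems 1 and 2* By Lemma 1(b), $Q_u(\mu_u)\le\eta$ for all $u$. On the event $\eta\le q$, the band therefore contains $m$. This proves the coverage statement.

Combine Lemma 1(c) with Lemma 3 or 4, and take the infimum over $\nu\in\mathcal V$. For all $u$ and $\mu$,
$$1\wedge|\mu-\mu_u|\le C\gamma^{-2}\{Q_u(\mu)+\eta\}. \tag{5}$$
The estimator has $Q_u(\tilde\mu_u)\le\eta+n^{-1/2}$, and every $\mu$ used in the band has $Q_u(\mu)\le q$. Multiply by $A^{-1}$, take the supremum over $u$, and apply Lemma 1(a). ∎

*Proof of Theorem 3* (i) Enumerate as $\mathcal V_1,\mathcal V_2,\dots$ the classes $\mathcal S(k,1/i,1/i)$ with $0\le k\le K$ and $i\ge1$. In the mobile case use the classes $\mathcal M(V,i,1/i)$. Some $\mathcal V_{j^*}$ contains all the $\nu_u$.

Let $F_j=\max_u\inf_\mu Q_u(\mu)$, computed with $\mathcal V_j$. Let $\hat\jmath$ minimize $j(F_j+n^{-1/2})$, and use the estimator based on $\mathcal V_{\hat\jmath}$. Since $F_{j^*}\le\eta$,
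$$\hat\jmath\le j^*(1+\sqrt n\,\eta),\qquad F_{\hat\jmath}\le j^*(\eta+n^{-1/2}).$$
On the event $\sqrt n\,\eta\le z$, only finitely many classes can be selected. Lemma 3 or 4 applies to each of them paired with $\mathcal V_{j^*}$, using the smaller $a$ or the larger $R$. With Lemma 1(c), this bounds the error by $C_zn^{-1/2}$ for large $n$. By Lemma 1(a), the event fails with probability at most $C/z$.

(ii) Coverage follows from Theorem 2. For the width it suffices to show that $1\wedge|h|\le C_\rho\Lambda(h,\nu_u,\nu')$ for every $\nu'\in\mathcal V$, since this gives (5) with $C_\rho$ in place of $C\gamma^{-2}$. The claim is immediate if $\Lambda>2^{-d}\tau\rho/2$.

Otherwise, let $l$ be a $\rho$-skewed coordinate of $\Omega\sim\nu_u$. For $|t|\le\tau$,
$$|\mathbb E\sin\{t(\Omega_l+h_l)\}|\le|\mathbb E\sin\{t(\Omega_l-\Omega_l'+h_l)\}|+\rho/4+2\mathbb P(|\Omega'_l|\ge\rho/4).$$
Averaging over $t$ and using (3) gives $\mathbb P(|\Omega_l'|\ge\rho/4)\ge\rho/8$. The same bound holds for $\Omega_l$, because $|\mathbb E\sin(t\Omega_l)|\le\rho/4+2\mathbb P(|\Omega_l|\ge\rho/4)$. There are six such coordinates, so $\nu_u$ and $\nu'$ both lie in $\mathcal S(1,\rho/4,\rho/8)$ with $K=1$. Lemma 3 gives the claim. ∎

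### A.4 Proof of Theorem 4

*Upper bound.* Use $\mathcal V=\{\nu\in\mathcal S(K,1,c_0\varepsilon):\nu(\{0\})\ge1-\varepsilon\}$. Inequality (5) gives the bound $C\varepsilon^{-2}n^{-1/2}$ for both the estimator and the band.

For $\nu,\nu'\in\mathcal V$ we also have $|\mathbb Ee^{\mathrm it\cdot(\Omega-\Omega')}-1|\le4\varepsilon$. The average of $|\sin(th_l)|$ over $[-\tau,\tau]$ is at least $c(1\wedge|h_l|)$. So (3) gives $1\wedge|h|\le C(\Lambda+\varepsilon)$, and Lemma 1 gives the bound $C(\varepsilon+n^{-1/2})$. The smaller of the two bounds is at most $Cr_n(\varepsilon)$.

*A finite-dimensional submodel.* Choose Lipschitz functions $g_1,\dots,g_J$ with values in $[0,1]$ and maximum one. Each should vanish outside an interval shorter than $1/d$, and every $x\in[0,1]$ should have $g_j(x)=1$ for some $j$. Identify $(z,y)\in\mathbb R\times\mathbb R^J$ with the curve $zg_1+\sum_jy_jg_j$. The data are then a function of the coefficient vectors and of independent measurement errors, so it suffices to compare the laws of the coefficients.

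Let $f_0$ be the probability density proportional to $\chi_{2,1/4}$. It satisfies $f_0(z)\asymp(1+z^2)^{-2}$. Its characteristic function $\varphi_0$ is twice continuously differentiable and vanishes outside $[-1,1]$. Let $\Gamma$ have density $f_0(z)\phi(y)$, where $\phi$ is the standard normal density on $\mathbb R^J$.

Let $W\in\mathbb R^J$ be the indicator of a uniformly chosen $K$-subset, multiplied by a random sign. Put
$$p=\varepsilon/8,\qquad G(t)=1-p+p\varphi_0(t),\qquad \Psi(s)=\mathbb Ee^{\mathrm is\cdot W}-1 .$$
Both $G$ and $\Psi$ are real.

Let $\kappa$ be a smooth odd real function on $[-2,2]$. Multiply $\mathrm i\kappa$ by a fixed smooth even cutoff that equals one on $[-1,1]$ and is supported in $(-2,2)$. The inverse Fourier transform $v$ of the product is real and odd. Four integrations by parts give $|v|\le C\|\kappa\|_{C^4}f_0$. Also $f_0*f_0\le Cf_0$. So if $\|\kappa\|_{C^4}\le c_1p$ for a small constant $c_1$, the function
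$$pf_0+(1-p)v+p\,v*f_0$$
lies between $0$ and $2pf_0$ and has integral $p$.

For $0\le b\le p$, define an outlier law as follows. Place this density on the $z$-axis, give probability $b$ to the vector $(0,W)$, and put the remaining mass at zero. Its characteristic function is
$$G(t)\{1+\mathrm i\kappa(t)\}+b\Psi(s)\qquad\text{for }|t|\le1. \tag{6}$$
The outlier is nonzero with probability at most $\varepsilon/4$ and consists of at most $K$ bumps.

Given $E$ with $|E|\le5K$, choose $K$ points of the comb outside $E$. They are covered by $K$ distinct functions $g_j$ that equal one there. Hence, if $b\ge p/2$, the spread condition holds for every $c_0\le\{16\binom JK\}^{-1}$. All coefficient vectors below have bounded second moments, so (A1)–(A3) hold for large $L$.

*Proof of (ii).* Take $b=0$ and $\kappa(t)=-\tan(ht)$, with $h=c\varepsilon$ and $c$ small. Let $\Omega$ have law (6), and let $\mathbf h$ be the coefficient vector $(h,0)$. The characteristic function of $\Gamma+\Omega+\mathbf h$ is
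$$\varphi_0(t)e^{-\|s\|_2^2/2}\,G(t)/\cos(ht)$$
for $|t|\le1$, and zero otherwise. It is real, so this vector is symmetric. The model with mean $hg_1$, clean process $\Gamma$ and outlier $\Omega$ thus gives the same data as the model with mean zero, clean process $\Gamma+\Omega+\mathbf h$ and no outliers.

*Lower bound in (i).* Let $\theta=c_2p$, where $c_2$ is small enough that $\kappa(t)=2\theta t$ is admissible. For $0<h\le\theta$ put
$$\theta'=\theta+h,\qquad b=p,\qquad b'=b\theta/\theta'\in[p/2,p].$$
Let $\Omega$ have law (6) with $\kappa(t)=\theta t$ and weight $b$. Let $\Omega'$ have law (6) with $\kappa(t)=\theta't$ and weight $b'$. Put $D=\Omega-\Omega'+\mathbf h$, and let $D^\circ$ be $D$ multiplied by an independent random sign. Compare two models in $\mathcal P(\varepsilon)$, with all summands independent:

- mean $hg_1$, clean process $\Gamma+\Omega_1'-\Omega_2'$ and outlier $\Omega$, where $\Omega'_1,\Omega'_2$ are copies of $\Omega'$;
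- mean zero, clean process $\Gamma+D^\circ$ and outlier $\Omega'$.

Both clean processes are symmetric. The two observed laws are those of $\Gamma+D$ and $\Gamma+D^\circ$, each convolved with the law of $\Omega'$. It is therefore enough to compare the densities $p_1$ of $\Gamma+D$ and $p_0$ of $\Gamma+D^\circ$. Their difference has Fourier transform $\mathrm i\varphi_0(t)e^{-\|s\|_2^2/2}\operatorname{Im}\varphi_D(t,s)$.

Our choice of $b'$ gives $\theta b'-\theta'b=-h(b+b')$. Put $S=G^2+(b+b')G\Psi$. For $|t|\le1$, multiplying out (6) gives
$$\varphi_D=e^{\mathrm iht}\big\{S+bb'\Psi^2+\theta\theta't^2G^2-\mathrm ihtS\big\}.$$
Consequently,
$$\operatorname{Im}\varphi_D=(\sin ht-ht\cos ht)\,S+\sin(ht)\big(bb'\Psi^2+\theta\theta't^2G^2\big)=\sum_{j=0}^2F_j(t)\Psi(s)^j,$$
where $\|F_j\|_{C^2[-1,1]}\le C(h^3+h\varepsilon^2)\le Ch\varepsilon^2$.

It follows that $p_1-p_0=\sum_{j=0}^2u_j(z)v_j(y)$, where $u_j$ has Fourier transform $\mathrm i\varphi_0F_j$ and $v_j$ has Fourier transform $e^{-\|s\|_2^2/2}\Psi^j$. Plancherel's identity gives
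$$\int\frac{u_j^2}{f_0}\le C\int(1+z^2)^2u_j^2\le Ch^2\varepsilon^4.$$
Each $v_j$ is a fixed finite linear combination of shifted normal densities, so $\int v_j^2/\phi\le C$. With probability at least $1/2$ we have $\Omega=\Omega'=0$, and hence $p_0\ge cf_0(z)\phi(y)$. Therefore
$$\chi^2(p_1,p_0)\le Ch^2\varepsilon^4 .$$

Take $h=c\min(\varepsilon,\varepsilon^{-2}n^{-1/2})$ with $c$ small. The $\chi^2$ divergence between the $n$-fold products is then at most one, so their total variation distance is at most $1/2$. The two means are at distance $h$. Every estimator thus has error at least $h/2$ with probability at least $1/4$ under one of the models. A band with coverage $1-\alpha$ contains both means with probability at least $1-2\alpha-1/2\ge1/4$ under either model.

Finally, keep the clean process $\Gamma$ and the outlier $\Omega$, and shift the normal coordinate $y_1$ by $cn^{-1/2}$. The Kullback–Leibler divergence between the two samples is at most $c^2/2$. The same argument gives the term $n^{-1/2}$. ∎

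### A.5 Proof of Proposition 1

Let $F(\theta,\theta')=g(\theta)-g(\theta')$. A polynomial $P$ belongs to $I$ exactly when the rational function $P\circ F$ is zero. So $I$ is prime, and $\mathcal D$ is irreducible. Its dimension is the generic rank of $DF$, which is $2k$.

Outside a proper algebraic subset of $\mathcal D$, the Zariski tangent space has dimension $2k$ (Bochnak et al. 1998, Sect. 3.3). The preimage of that subset under $F$ lies in the zero set of a nonzero rational function. The rank condition is open, so we may perturb $\theta^1,\dots,\theta^4$ until $F(\theta^1,\theta^2)$ and $F(\theta^3,\theta^4)$ both avoid the subset. The tangent spaces at these two points contain the ranges of $DF$, and so equal them. By the rank condition, they meet only at zero.

If $\mathcal D+h=\mathcal D$, then $\mathcal D$ contains the line $y+\mathbb Rh$ through each of its points $y$, as in the proof of Lemma 4. So $h$ lies in both tangent spaces, and $h=0$. ∎
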